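# On Dropout and Cancellation in Deep Polynomial Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regularizer that dropout induces in deep networks with polynomial activations and arbitrary connectivity. We show that (a) on Gaussian inputs, the regularizer dominates a squared nuclear norm of the network map; (b) the $n\times n$ determinant, which a network of degree $n$ and polynomial size computes exactly, needs $2^{\Theta(n)}$ units at that degree under dropout, and networks of subexponential size do asymptotically no better than the zero predictor; and (c) exponential lower bounds persist at every depth on heavy-tailed inputs, and with extra layers and the 0–1 loss on polynomially conditioned inputs. The bounds for Gaussian inputs also hold for the permanent. They imply that, in the standard model of rounding, a division-free program of polynomial size needs $\Omega(n)$ bits of precision to evaluate the determinant at all scales.

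## 1 Introduction

Dropout trains a network while deleting its units at random (Srivastava et al., 2014). Its stated purpose is to prevent co-adaptation, in which a unit is useful only in combination with particular other units. A theory of dropout should say which *functions* this preference excludes.

For linear models, the answer involves the nuclear norm (Cavazza et al., 2018; Mianjy et al., 2018). Mianjy and Arora (2019) proved that the convex envelope of the regularizer induced in a deep linear network is a multiple of the squared nuclear norm. They asked what happens with nonlinear activations and with classification losses.

In a linear network, a little extra width removes the effect of dropout. Suppose the masks have variance $\lambda$, there are $k$ hidden layers, and each singular direction is carried by $m$ identical units. Then the regularizer is a fraction $(1+\lambda/m)^k-1$ of the signal energy. So every linear map has an implementation of comparable size with little co-adaptation.

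We show that this fails, by an exponential margin, for deep networks with polynomial activations (see Kileel et al., 2019, for this model). The determinant has a small implementation, but every small implementation of the same degree relies on exponentially large cancellations between units. Dropout therefore excludes a function that the network can represent exactly, and no polynomial increase in width restores it. The obstruction is again a nuclear norm.

### 1.1 Notation

We write $[n]=\{1,\dots,n\}$. For a polynomial $P=\sum_\alpha P_\alpha x^\alpha$, the homogeneous part of degree $n$ is $P^{[n]}$. A *form* is a homogeneous polynomial. We use the Bombieri inner product and norm,
$$\langle P,Q\rangle=\sum_\alpha \alpha!\,P_\alpha\overline{Q_\alpha},\qquad \|P\|^2=\langle P,P\rangle .$$
The $L^2$ norm of a random variable is $\|\cdot\|_2$. Throughout, $n\ge2$ and
$$B_n:=\binom{n}{\lceil n/3\rceil}=\Omega(1.88^n).$$

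### 1.2 Problem Setup

A *network* is a sequence of units $h_1,\dots,h_s$. Each unit is a product $h_v=z_{v,1}\cdots z_{v,m_v}$ of one or more *sums* of the form
$$z=\ell(x)+\sum_{u<v}w_u\,\xi_u h_u,\qquad \ell\text{ affine}.$$
The output $F$ is one more such sum, over all the units. The masks $\xi_1,\dots,\xi_s$ are real and i.i.d., with mean $1$, variance $\lambda>0$ and finite moments. Standard dropout with retention probability $\theta$ has $\xi\sim\mathrm{Bern}(\theta)/\theta$ and $\lambda=(1-\theta)/\theta$.

The weights are unbounded. They may be complex, provided that the output is real. Any polynomial activation $\sigma(z)=c\prod_i(z-\alpha_i)$ is therefore a single unit. The model includes biases, skip connections, multiplicative gates and all division-free arithmetic circuits. A *quadratic MLP* is the real, layered special case with activation $z^2$ and biases.

The *formal degree* $\Delta$ is defined recursively. An affine function has formal degree $1$, or $0$ if it is constant. For a sum we take the maximum over its terms with nonzero weight, and for a product we add the formal degrees of the factors. The *degree of the network* is $\Delta(F)$. Units that do not feed the output are discarded. A quadratic MLP with $k$ hidden layers has degree at most $2^k$.

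| Term | Symbol | Definition |
|---|---|---|
| network map | $\bar F$ | $\mathbb E_\xi F$ |
| population risk | $L$ | $\mathbb E(y-\bar F(x))^2$ |
| dropout objective | $L_\lambda$ | $\mathbb E(y-F(x))^2=L+R$ |
| explicit regularizer | $R$ | $\mathbb E(F(x)-\bar F(x))^2$ |

For a form $f$ of degree $n$, the *induced regularizer* $\Theta_s(f)$ is the infimum of $R$ over networks with $\bar F=f$, degree at most $n$, and at most $s$ units.

Our contributions are as follows.

1. We prove $\Theta_s(f)\ge\frac\lambda s\|f\|_*^2$ for a nuclear norm on forms, with no restriction on connectivity.
2. We compute this norm for the determinant and the permanent. We deduce that $2^{\Theta(n)}$ units are necessary and sufficient to fit them at any fixed dropout rate.
3. We remove the degree restriction for heavy-tailed inputs and for rounded arithmetic.
4. We prove a separation for quadratic MLPs that are deeper than necessary, under both the squared loss and the 0–1 loss.

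Section 2 states the results and Section 3 explains the arguments. Section 4 discusses related work and limitations. Complete proofs are in the appendix.

## 2 Main Results

### 2.1 The explicit regularizer

Mianjy and Arora (2019) expand the regularizer of a linear network over chosen pivot nodes. A nonlinear network is not affine in most of its masks. It is affine in the masks at the place where the degree first exceeds half of its final value.

In a network of degree at most $n$, call the unit $v$ a *pivot* if $\Delta(h_v)>n/2$ and $\Delta(z_{v,i})\le n/2$ for every $i$.

**Proposition 2.1.** *The output of a network of degree at most $n$ can be written as*
$$F=F_0+\sum_{v\ \mathrm{pivot}}\xi_v\,h_vq_v ,$$
*where the polynomials $F_0,h_v,q_v$ do not depend on the masks of the pivots, $\deg F_0<n$, and $\deg q_v\le n-\Delta(h_v)$. Consequently,*
$$R\ \ge\ \lambda\sum_{v\ \mathrm{pivot}}\mathbb E\,|h_v(x)q_v(x)|^2 .$$

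The pivots contribute to the network map through the sum of the terms $h_vq_v$. Dropout charges for the sum of their squares, so it penalizes cancellation between them.

### 2.2 The induced regularizer

**Definition 2.2 (nuclear norm).** For a form $f$ of degree $n$, let
$$\|f\|_*:=\inf\Big\{\sum_i\|P_i\|\,\|Q_i\|\ :\ f=\sum_iP_iQ_i\Big\},$$
where $P_i$ and $Q_i$ are complex forms of degrees $a_i$ and $n-a_i$, with $n/3\le a_i\le n/2$.

For a bilinear form $f(x,x')=x^\top Mx'$, this is the nuclear norm of the matrix $M$.

**Theorem 2.3 (Nuclear norm bound).** *Let $x$ be standard Gaussian. Every network of degree at most $n$ with at most $s$ units satisfies*
$$R\ \ge\ \frac\lambda s\,\big\|\bar F^{[n]}\big\|_*^2 .$$
*In particular, $\Theta_s$ and its convex envelope are both at least $\frac\lambda s\|\cdot\|_*^2$.*

For a matrix, the ratio $\|M\|_*^2/\|M\|_F^2$ is at most the rank, and hence at most the width of any implementation. For forms of high degree, the corresponding ratio can be exponentially larger than the smallest implementation.

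**Proposition 2.4.** *If $f$ is the $n\times n$ determinant or permanent, then $\|f\|^2=n!$ and $\|f\|_*^2=B_n\,n!$.*

### 2.3 Global optimality

The following is our main result. In its setting, the zero predictor has objective $n!$.

**Theorem 2.5 (Exponential separation).** *Let $x$ be an $n\times n$ standard Gaussian matrix, and let $y=f(x)$, where $f$ is the determinant or the permanent.*

1. *Every network of degree at most $n$ with at most $s$ units satisfies*
$$L_\lambda\ \ge\ \frac{\lambda B_n}{s+\lambda B_n}\;n! .$$
*If also $L_\lambda\le n!$, then $\mathbb E F^2\le\frac{4s}{s+\lambda B_n}\,n!$.*
2. *For $0<\varepsilon\le1$, some network of degree $n$ with at most $\lceil 2\lambda n/\varepsilon\rceil\, n2^{n-1}$ units has $L_\lambda\le\varepsilon\, n!$.*
3. *If $n=2^k$, then without dropout a quadratic MLP with $k$ hidden layers and $O(n^7)$ units computes the determinant exactly.*

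Consider the architecture of part 3, widened by any polynomial factor. Without dropout its optimal risk is zero. With dropout, every network that does at least as well as the zero predictor has an output that is exponentially small relative to the labels. This remains true for dropout rates as small as $1.8^{-n}$.

Without noise, the restriction to degree $n$ costs only a polynomial factor in size (Strassen, 1973). With noise, the restriction can be dropped when the inputs vary enough in scale.

**Corollary 2.6 (Every depth).** *Let $x=\rho G$, where $G$ is a standard Gaussian matrix and $\rho>0$ is independent of $G$, with $\mathbb E\rho^{2n}<\infty=\mathbb E\rho^{2n+2}$. Let $y=f(x)$ as above. Assume that each unit applies a polynomial activation to a single sum, or that the masks have infinite support. Then every network with at most $s$ units, of any depth and degree, satisfies*
$$L_\lambda\ge\frac{\lambda B_n}{s+\lambda B_n}\,\mathbb Ey^2 .$$

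One such input law is the multivariate Student distribution with $2n+1$ degrees of freedom.

Rounding is another source of multiplicative noise. In its standard model, the result of each operation is multiplied by a number in $[1-u,1+u]$.

**Corollary 2.7 (Size and precision).** *Consider a straight-line program with $s$ operations from $\{+,-,\times\}$ and arbitrary exact real constants. Let the rounding factors be independent and uniform on $[1-u,1+u]$. Let $f$ be the determinant or the permanent, and suppose that for every $\rho>0$,*
$$\mathbb E\big(F(\rho G)-f(\rho G)\big)^2\le\tfrac12\,\mathbb Ef(\rho G)^2 .$$
*Then $s\ge u^2B_n/3$. In particular, programs of polynomial size need $\log_2(1/u)\ge0.459\,n-O(\log n)$.*

A guarantee against worst-case rounding factors is stronger, so it obeys the same bound. By contrast, Householder QR, which uses divisions and square roots, is backward stable with $O(n^3)$ operations and $O(\log n)$ bits (Higham, 2002).

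### 2.4 Extra layers and classification

Corollary 2.6 excludes higher degrees through rare, large inputs. More generally, a mean squared error can be dominated by rare events. We now give a separation that does not depend on such events.

Let $n=2^k$ and $r=n/2$. Let $U,V\in\mathbb R^{n\times n}$ and $\zeta\in\mathbb R^r$ be independent and standard Gaussian. For $0<\tau<1$, put
$$x=U\,\mathrm{diag}(1,\dots,1,\tau\zeta_1,\dots,\tau\zeta_r)\,V. \tag{1}$$
With high probability, the condition number of $x$ is at most $\mathrm{poly}(n)/\tau$.

**Definition 2.8.** Let $\kappa\ge1$ and $p>0$. The masks are *$(\kappa,p)$-spread* if, for some $\mu$, we have $|\xi|\le\mu$ and every open interval of length $2\mu/\kappa$ has probability at most $1-p$.

Standard dropout is $(2,\min\{\theta,1-\theta\})$-spread. Uniform masks on $[1-u,1+u]$ with $u\le1$ are $(\kappa,1-\frac2{\kappa u})$-spread for every $\kappa>2/u$.

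**Theorem 2.9.** *For every $\varepsilon\in(0,\frac12)$ there is a constant $C$ such that the following holds for all large $n=2^k$ and all $0\le j\le k$. Let $x$ follow (1) with $\tau\le n^{-C2^j}$, and let the masks be $(\kappa,p)$-spread. Consider a quadratic MLP with $k+j$ hidden layers of width at most $d$, where*
$$\kappa d\le\tau^{-n/(C2^j)} .$$
*Then:*

1. $\mathbb E(F(x)-\det x)^2\ge\big(1-p^{-j-2}\tau^{n/2}\big)\,\mathbb E(\det x)^2$;
2. $\Pr[F(x)\det x\le0]\ge p^{j+2}\big(\tfrac12-\varepsilon\big)$.

Fix the number $j$ of extra layers and take $\tau=n^{-C2^j}$. The inputs are then polynomially conditioned, and a network of polynomial size without dropout predicts $\operatorname{sign}\det x$ with no error. Under standard dropout, the error stays bounded away from zero up to width $n^n/2$. Under uniform masks with fixed $u$, it stays close to that of a coin toss up to width $n^{n-1}$.

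## 3 Proof Ideas

**Sketch for Theorems 2.3 and 2.5.** Each term $h_vq_v$ is a product of factors of degree at most $n/2$. Its leading form therefore splits as $PQ$ with balanced degrees. The factors may share variables and need not be multilinear. The next lemma still lets us bound their norms separately.

**Lemma 3.1.** *Let $x$ be standard Gaussian and let $T$ be a polynomial of degree at most $n$.*

1. *$\mathbb E|T(x)|^2\ge\|T^{[n]}\|^2$. Also $\mathbb E[T(x)f(x)]=\langle T^{[n]},f\rangle$ for every real multilinear form $f$ of degree $n$.*
2. *If $T$ is a product of polynomials of degree at most $n/2$, then $\|T^{[n]}\|\ge\|T^{[n]}\|_*$.*

Cauchy–Schwarz and the triangle inequality then give Theorem 2.3, as in the linear case. For Theorem 2.5, we show that every balanced product is nearly orthogonal to the target.

**Lemma 3.2.** *Let $f=\sum_\pi\pm\prod_i x_{i\pi(i)}$, summed over all permutations of $[n]$ with arbitrary signs. For forms $P,Q$ of degrees $a$ and $n-a$,*
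$$|\langle PQ,f\rangle|\le\sqrt{a!\,(n-a)!}\ \|P\|\,\|Q\| .$$
*Hence $|\langle T,f\rangle|\le\sqrt{n!/B_n}\,\|T\|_*$ for every form $T$ of degree $n$.*

**Sketch for the corollaries.** Independent masks prevent leading terms from always cancelling. A network of degree greater than $n$ therefore grows too fast on large inputs.

**Lemma 3.3.** *Assume that each unit applies a polynomial activation to a single sum, or that the masks have infinite support. Delete the units that vanish almost surely. If $\Delta(F)\ge1$ after this, then $\deg F=\Delta(F)$ with positive probability.*

**Sketch for Theorem 2.9.** The determinant vanishes to order $n/2$ on matrices of rank $n/2$. No nonzero polynomial of degree at most $n/2$ vanishes on all of these matrices. Squaring cannot create such vanishing, so it must come from cancellation in a sum. We follow one dominant path through the top $j+2$ layers, and show that the masks on it prevent this cancellation with probability at least $p^{j+2}$. In that case the output is close to a polynomial of degree at most $cn$ in $\zeta$, for a small constant $c$. Such a polynomial changes sign too rarely to follow $\zeta_1\cdots\zeta_r$.

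## 4 Discussion

Several works study dropout in nonlinear networks. Arora et al. (2021) derive the explicit regularizer and capacity bounds for two-layer ReLU networks. Helmbold and Long (2017) show that the penalty of particular weights can grow exponentially with depth. Manita et al. (2022) and Yao (2026) study approximation by dropout networks. Our lower bounds concern an explicit function with a small implementation, and they hold for every choice of weights.

The closest work in method is that of Raz and Yehudayoff (2011). They prove lower bounds for noise-resistant and non-cancelling multilinear formulas by bounding the correlation with products of polynomials on disjoint sets of variables. We follow that strategy. Theorem 2.5 allows units to be reused, needs no multilinearity, and does not weaken with depth.

Several of our ingredients are classical. Cutting a circuit at half its degree goes back to Hyafil (1979) and Valiant et al. (1983). The count $a!(n-a)!$ underlies the monotone lower bound of Jerrum and Snir (1982). Derksen (2016) studies the tensor nuclear norms of the determinant and the permanent, which differ from the norm used here. The zero-counting argument in Theorem 2.9 is due to Kane (2011).

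In numerical analysis, Dai and Lim (2023) relate the stability of bilinear algorithms to the tensor nuclear norm. Demmel et al. (2005) ask which polynomials can be evaluated with small relative error on every input, and they observe that such accuracy forces homogeneity. The preprint arXiv:2612.21447 connects border rank at fixed width to precision requirements and to the optimal dropout loss.

Without noise, exponential lower bounds for the determinant are known for noncommutative circuits (arXiv:2612.06725). A quasi-polynomial lower bound for the permanent in general circuits is quoted in arXiv:2612.33365, Section 14.2. No noise-free lower bound can give Theorem 2.5 for the determinant, because of part 3. To our knowledge, this theorem gives the first exponential lower bound for noise-tolerant commutative circuits computing the determinant.

Our results have limits. They concern polynomial activations and do not cover ReLU networks. They bound the dropout objective, and not the error of the network once its masks are removed. Theorem 2.3 bounds the convex envelope from below but does not identify it. It remains open whether the threshold in Theorem 2.5 is $2^{n+o(n)}$, and how far the degree restriction can be relaxed for Gaussian inputs.

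## A Proofs of the Main Results

### A.1 The explicit and induced regularizers

**Proof of Proposition 2.1.** Call a sum, or a masked unit $\xi_uh_u$, *high* if its formal degree exceeds $n/2$, and *low* otherwise. Formal degree does not decrease along connections. So all formal degrees are at most $n$, and low quantities do not depend on the pivot masks. The value $h_v$ of a pivot is a product of low sums, so it does not depend on them either.

We prove by induction that every high quantity $Z$ has an expansion
$$Z=Z_0+\sum_{v\ \mathrm{pivot}}\xi_vh_vq_v^Z,\qquad \deg Z_0<\Delta(Z),\qquad \deg q^Z_v\le\Delta(Z)-\Delta(h_v),$$
in which $Z_0$ and $q_v^Z$ do not depend on the pivot masks. Here $\deg0=-\infty$. There are three cases.

- For a masked pivot $\xi_vh_v$, take $q_v^Z=1$ and all other terms zero.
- For a high sum, expand its high terms by induction. Its low terms and its affine part have degree at most $n/2<\Delta(Z)$, and go into $Z_0$.
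- A high unit $u$ that is not a pivot has exactly one high factor, since two would give formal degree above $n$. Multiply the expansion of that factor by $\xi_u$ and by the low factors.

If $F$ is high, this gives the stated expansion. If $F$ is low, take $F_0=F$.

Given $x$ and the non-pivot masks, the variance of $F$ is $\lambda\sum_v|h_v(x)q_v(x)|^2$. The law of total variance gives the bound on $R$. ∎

**Proof of Lemma 3.1.** Expand $T$ in the monic Hermite polynomials $\mathrm{He}_\alpha$. These are orthogonal, with $\mathbb E\,\mathrm{He}_\alpha^2=\alpha!$. For $|\alpha|=n$, the coefficient of $\mathrm{He}_\alpha$ is $T_\alpha$. For multilinear $x^\alpha$, we have $\mathrm{He}_\alpha=x^\alpha$. Part 1 follows.

For part 2, assume $T^{[n]}\ne0$. Then $T^{[n]}$ is the product of the leading forms of the factors. If one factor has degree at least $n/3$, select it. Otherwise, select factors until their total degree first reaches $n/3$. In either case the selected degree lies in $[n/3,2n/3]$. After exchanging the two groups if necessary, $T^{[n]}=PQ$ with $n/3\le\deg P\le n/2$.

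In our normalization, Bombieri's inequality (Beauzamy et al., 1990) states that $\|PQ\|\ge\|P\|\|Q\|$ for all complex forms $P,Q$. By definition, $\|P\|\|Q\|\ge\|PQ\|_*$. ∎

**Proof of Theorem 2.3.** Let $\xi'$ denote the non-pivot masks, and let $T_v=h_vq_v$. By Proposition 2.1, $T_v$ has degree at most $n$. It is the product of the $z_{v,i}$ and $q_v$, each of which has degree at most $n/2$. By Lemma 3.1, Cauchy–Schwarz and the triangle inequality,
$$R\ \ge\ \lambda\,\mathbb E_{\xi'}\sum_v\big\|T_v^{[n]}\big\|_*^2\ \ge\ \frac\lambda s\,\mathbb E_{\xi'}\Big\|\sum_vT_v^{[n]}\Big\|_*^2 .$$
Since $\deg F_0<n$ and $\mathbb E\xi_v=1$, we have $\mathbb E_{\xi'}\sum_vT_v^{[n]}=\bar F^{[n]}$. Jensen's inequality gives the bound on $R$. The claim about the envelope holds because $\|\cdot\|_*^2$ is convex. ∎

### A.2 The determinant and the permanent

**Proof of Lemma 3.2.** For $I,J\subseteq[n]$ of size $a$ and a bijection $\pi:I\to J$, let $P_\pi$ be the coefficient of $\prod_{i\in I}x_{i\pi(i)}$ in $P$. Define $Q_{\pi'}$ in the same way for bijections $\pi':I^c\to J^c$. Every factorization of a permutation monomial into monomials of degrees $a$ and $n-a$ comes from exactly one such pair. Hence
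$$|\langle PQ,f\rangle|\le\sum_{I,J}\Big(\sum_{\pi:I\to J}|P_\pi|\Big)\Big(\sum_{\pi':I^c\to J^c}|Q_{\pi'}|\Big).$$
The inner sums have $a!$ and $(n-a)!$ terms. By Cauchy–Schwarz, the right side is at most
$$\sqrt{a!(n-a)!}\ \sum_{I,J}\Big(\sum_{\pi}|P_\pi|^2\Big)^{1/2}\Big(\sum_{\pi'}|Q_{\pi'}|^2\Big)^{1/2}.$$
Each monomial of $P$ or of $Q$ occurs for at most one pair $(I,J)$. A second application of Cauchy–Schwarz bounds the last sum by $\|P\|\|Q\|$.

For $n/3\le a\le n/2$ we have $a!(n-a)!\le n!/B_n$. Summing over a decomposition of $T$ gives the second claim. ∎

**Proof of Proposition 2.4.** The form $f$ has $n!$ multilinear monomials with coefficients $\pm1$, so $\|f\|^2=n!$. Lemma 3.2 with $T=f$ gives $\|f\|_*\ge\sqrt{B_n\,n!}$.

Laplace expansion along the first $a=\lceil n/3\rceil$ rows writes $f$ as a sum of $B_n$ products $PQ$. Each has $\|P\|\|Q\|=\sqrt{a!(n-a)!}=\sqrt{n!/B_n}$. This gives the reverse inequality. ∎

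**Proof of Theorem 2.5.** *Part 1.* Let $c=\mathbb E[Ff]/n!$. Projecting onto $f$ in $L^2$ gives $L\ge(1-c)^2n!$. By Lemmas 3.1 and 3.2,
$$|c|\,n!=|\langle\bar F^{[n]},f\rangle|\le\sqrt{n!/B_n}\ \|\bar F^{[n]}\|_* .$$
Theorem 2.3 now gives $R\ge(\lambda B_n/s)\,c^2n!$. Therefore
$$\frac{L_\lambda}{n!}\ \ge\ \min_c\Big[(1-c)^2+\frac{\lambda B_n}{s}c^2\Big]=\frac{\lambda B_n}{s+\lambda B_n}.$$

This bound applies to every real multiple of $F$. Optimizing over the multiple gives
$$(\mathbb E[Ff])^2\le\frac{s}{s+\lambda B_n}\,n!\ \mathbb EF^2 .$$
If $L_\lambda\le n!$, then $\mathbb EF^2\le2\,\mathbb E[Ff]$. The last two inequalities give the second claim.

*Part 2.* For $S\subseteq[n]$ with $|S|=l$, let $M_S$ be the determinant or permanent on rows $[l]$ and columns $S$. Then
$$M_S=\sum_{i\in S}\pm x_{li}\,M_{S\setminus\{i\}} .$$
For $l\ge2$, implement each product as the average of $m=\lceil2\lambda n/\varepsilon\rceil$ identical units. This uses at most $m\sum_S|S|=mn2^{n-1}$ units.

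In the output, each permutation monomial is multiplied by a product of $n-1$ independent averages of $m$ masks. The permutation monomials are orthonormal, so
$$L_\lambda/n!=(1+\lambda/m)^{n-1}-1\le e^{\varepsilon/2}-1\le\varepsilon .$$

*Part 3.* Mahajan and Vinay (1997) give an identity $\det x=e^\top A_1(x)\cdots A_n(x)\,e'$. Here $e,e'$ are constant vectors, and the $A_i$ are matrices of order $O(n^2)$ whose entries are linear forms. Multiply the matrices along a balanced binary tree, using $ab=\frac14\big((a+b)^2-(a-b)^2\big)$. Each of the $k$ levels of the tree is one hidden layer. Each of the $n-1$ matrix products uses $O(n^6)$ units. ∎

**Proof of Lemma 3.3.** We show by induction that $Z^{[\Delta(Z)]}\ne0$ with positive probability, for every remaining unit $Z$ and every sum $Z$ of positive formal degree. For units of formal degree zero, this holds because of the deletion.

Let $z$ be a sum of formal degree $e\ge1$. If it contains no unit of formal degree $e$, then $z^{[e]}$ is the nonzero linear part of $\ell$. Otherwise, let $u$ be the last such unit. Then
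$$z^{[e]}=w_u\xi_uh_u^{[e]}+(\text{terms depending only on earlier masks}).$$
Condition on earlier masks for which $h_u^{[e]}\ne0$. At most one value of $\xi_u$ makes $z^{[e]}$ vanish, and $\xi_u$ is not constant. This proves the claim for $z$.

Now consider a unit of positive formal degree. If it applies an activation to a single sum, its top form is a nonzero multiple of a power of the top form of that sum. If the masks have infinite support, then a polynomial in $(x,\xi)$ is nonzero with positive probability exactly when it is not the zero polynomial. That property is preserved under products. ∎

**Proof of Corollary 2.6.** Delete the units that vanish almost surely. Suppose $\Delta(F)>n$. By Lemma 3.3, with positive probability over $(\xi,G)$, the error $F(\rho G)-\rho^nf(G)$ is a polynomial in $\rho$ of degree at least $n+1$. Then $L_\lambda=\infty$.

If $\Delta(F)\le n$, apply Theorem 2.5 to the network $G\mapsto\rho^{-n}F(\rho G)$ for each $\rho$. Multiply by $\rho^{2n}$ and average. ∎

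**Proof of Corollary 2.7.** The program is a network with $s$ units whose masks have infinite support and variance $\lambda=u^2/3$. Delete the units that vanish almost surely. If $\Delta(F)>n$, then by Lemma 3.3 the mean squared error grows like $\rho^{2\Delta(F)}$. This contradicts the hypothesis for large $\rho$. So Theorem 2.5 applies at $\rho=1$ and gives $\lambda B_n/(s+\lambda B_n)\le\frac12$, which is $s\ge\lambda B_n$. ∎

### A.3 Extra layers and classification

Assume $n\ge4$. Put $D=2^jn\le n^2$ and $\Gamma=3\kappa d$. For a polynomial $P$ in the entries of $x$, define
$$P^\sharp(U,V,\zeta)=P\big(U\,\mathrm{diag}(1,\dots,1,\zeta_1,\dots,\zeta_r)\,V\big).$$
Let $|P|_1$ be the supremum of $|P^\sharp|$ over the complex unit polydisc. Let $|P|_0$ be the same supremum restricted to $\zeta=0$.

Both are seminorms, and both satisfy $|P^2|=|P|^2$. By Cauchy's estimate, the coefficients of $P^\sharp$ have modulus at most $|P|_1$. Those of $P^\sharp(U,V,0)$ have modulus at most $|P|_0$.

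**Lemma A.1.** *If $\deg P\le r$, then $|P|_1\le n^{2n}|P|_0$.*

*Proof.* Let $x^\alpha=x_{a_1b_1}\cdots x_{a_mb_m}$ with $m\le r$. At $\zeta=0$ we substitute $x_{ab}=\sum_{l\le r}U_{al}V_{lb}$. The coefficient of $\prod_{l\le m}U_{a_ll}V_{lb_l}$ in the result is $\alpha!\,P_\alpha$. Hence $|P_\alpha|\le|P|_0$.

On the polydisc, each of the $n^2$ matrix entries has modulus at most $n$. So $|P|_1\le(1+n^3)^r|P|_0\le n^{2n}|P|_0$. ∎

**Lemma A.2.** *Fix the masks of layers $1,\dots,k-2$. There is a number $\hat F\ge0$ such that $|F|_1\le n^{4D}\hat F$ for all values of the remaining masks, and*
$$\Pr\big[\,|F|_0\ge\Gamma^{-4D/n}\hat F\,\big]\ge p^{j+2}.$$

*Proof.* The units of layer $k-1$ are now fixed polynomials of degree at most $r$. For these units put $\hat h=|h|_0$. For a later sum $z=b+\sum_iw_i\xi_ih_i$ and its unit $h=z^2$, put
$$\hat z=|b|+\mu\sum_i|w_i|\hat h_i,\qquad \hat h=\hat z^2 .$$
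Number these sums by level, from $l=1$ for the sums entering layer $k$ to $l=j+2$ for the output.

By Lemma A.1 and induction, a sum at level $l$ satisfies $|z|_0\le\hat z$ and $|z|_1\le(n^{2n})^{2^{l-1}}\hat z$. Taking $l=j+2$ gives the first claim.

Let $c_0=1$ and $c_l=c_{l-1}^2/\Gamma$, so that $c_l=\Gamma^{1-2^l}$. We show by induction that each sum at level $l$ satisfies $|z|_0\ge c_l\hat z$ with probability at least $p^l$.

If $|b|\ge\frac23\hat z$, then $|z|_0\ge\hat z/3\ge c_l\hat z$ always. Otherwise, some index $i$ has $\mu|w_i|\hat h_i\ge\hat z/(3d)$. The event $|h_i|_0\ge c_{l-1}^2\hat h_i$ has probability at least $p^{l-1}$ and does not depend on $\xi_i$.

Fix all masks except $\xi_i$. Since the network is layered, $z=z'+\xi_iw_ih_i$ with $z'$ and $h_i$ fixed. By the triangle inequality, the values of $\xi_i$ for which $|z|_0<(\mu/\kappa)|w_ih_i|_0$ lie in an open interval of length $2\mu/\kappa$. The mask avoids this interval with probability at least $p$. So, with probability at least $p^l$,
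$$|z|_0\ge\frac\mu\kappa|w_i|\,c_{l-1}^2\hat h_i\ge c_l\hat z .$$
Finally, $c_{j+2}\ge\Gamma^{-4D/n}$. ∎

**Lemma A.3.** *Let $\deg P\le D$ and let $x$ follow (1). For an integer $t\ge0$, write $P(x)=P^\sharp(U,V,\tau\zeta)=H+T$, where $H$ collects the monomials of degree at most $t$ in $\zeta$. Then*
$$\|T\|_2\le\tau^{t+1}n^{14D}|P|_1,\qquad \|H\|_2\ge n^{-23D}|P|_0 .$$

*Proof.* The polynomial $P^\sharp$ has degree at most $3D$ in at most $3n^2$ variables. There are at most $(3n^2+1)^{3D}\le n^{9D}$ monomials of such degree. Each has Gaussian $L^2$ norm at most $(3D)^{3D/2}\le n^{5D}$. The coefficients of $T$ are at most $\tau^{t+1}|P|_1$ in modulus. This gives the first bound.

An orthonormal Hermite polynomial of degree at most $3D$ has coefficients at most $\sqrt{(3D)!}\le n^{5D}$ in modulus. Expanding $H$ in this basis shows that its coefficients are at most $n^{14D}\|H\|_2$. All the terms of $P^\sharp(U,V,0)$ belong to $H$. Hence $|P|_0\le n^{9D}\cdot n^{14D}\|H\|_2$. ∎

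**Lemma A.4.** *Let $H\ne0$ be a real polynomial of degree at most $t$ in a standard Gaussian $\zeta\in\mathbb R^r$. Let $\phi=\operatorname{sign}H$ and $\chi(\zeta)=\operatorname{sign}(\zeta_1\cdots\zeta_r)$. For every $a\in(0,1]$,*
$$|\mathbb E[\phi\chi]|\le at+e^{-ar/2}.$$

*Proof.* Let $\zeta'$ be an independent copy of $\zeta$, and put $\zeta^\omega=\zeta\cos\omega+\zeta'\sin\omega$. This process is stationary in $\omega$. Almost surely, $\omega\mapsto H(\zeta^\omega)$ is a nonzero trigonometric polynomial with at most $2t$ zeros per period.

Take $\omega=\pi a/2$. The expected number of zeros in $[0,\omega]$ is at most $at/2$. Hence $\mathbb E|\phi(\zeta)-\phi(\zeta^\omega)|\le at$.

Let $N\psi(\zeta)=\mathbb E[\psi(\zeta^\omega)\mid\zeta]$. The operator $N$ is self-adjoint, with eigenvalues $\cos^m\omega\in[0,1]$. Each coordinate has different signs in $\zeta$ and $\zeta^\omega$ with probability $\omega/\pi=a/2$, independently of the others. Therefore
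$$\|N\chi\|_2^2\le\mathbb E[\chi\,N\chi]=(1-a)^r .$$
It follows that $|\mathbb E[\phi\chi]|\le at+|\mathbb E[\chi\,N\phi]|\le at+\|N\chi\|_2\le at+e^{-ar/2}$. ∎

**Proof of Theorem 2.9.** Let $c=\varepsilon/(8\ln(2/\varepsilon))<\frac14$ and $C=102/c$. The hypothesis on $\tau$ gives $n^{51D}\le\tau^{-cn/2}$. It also gives $\tau^{-n/(C2^j)}\ge n^n\ge3$, so $\Gamma\le\tau^{-2n/(C2^j)}$ and $\Gamma^{4D/n}\le\tau^{-cn/2}$. Thus
$$n^{51D}\,\Gamma^{4D/n}\le\tau^{-cn}. \tag{2}$$
We fix the masks of layers $1,\dots,k-2$ and prove both claims conditionally. If $\hat F=0$, then $F(x)=0$ and both claims hold. So assume $\hat F>0$.

*Part 1.* We have $\det x=\tau^r\det U\det V\,\zeta_1\cdots\zeta_r$. This is orthogonal to every monomial of degree less than $r$ in $\zeta$. Lemma A.2, together with Lemma A.3 for $t=r-1$, gives
$$|\mathbb E[F(x)\det x]|\le\tau^{n/2}n^{18D}\hat F\,\|\det x\|_2 .$$
The same lemmas with $t=D$ give
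$$\|F(x)\|_2\ge p^{(j+2)/2}\,n^{-23D}\,\Gamma^{-4D/n}\hat F .$$
Here the expectations are over $x$ and the remaining masks. By (2),
$$\frac{|\mathbb E[F(x)\det x]|}{\|F(x)\|_2\,\|\det x\|_2}\le p^{-(j+2)/2}\,\tau^{n/2-cn}\le p^{-(j+2)/2}\,\tau^{n/4}.$$
The squared distance from $\det x$ to the line spanned by $F(x)$ is therefore at least $(1-p^{-j-2}\tau^{n/2})\,\mathbb E(\det x)^2$.

*Part 2.* Fix masks in the event of Lemma A.2, and rescale $F$ so that $|F|_0=1$. Then $|F|_1\le n^{4D}\Gamma^{4D/n}$. Apply Lemma A.3 with $t=\lfloor cn\rfloor$. By (2),
$$\|H\|_2\ge n^{-23D},\qquad \|T\|_2\le\tau^{cn}n^{18D}\Gamma^{4D/n}\le n^{-33D}.$$

The inequality of Carbery and Wright (2001) states that there is an absolute constant $C_0$ with the following property. For every nonzero real polynomial $H$ of degree at most $m$ in standard Gaussians, and every $\eta>0$,
$$\Pr\big[|H|\le\eta\|H\|_2\big]\le C_0\,m\,\eta^{1/m}.$$
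Taking $m=3D$ and $\eta=n^{-9D}$ gives $\Pr[|H|\le n^{-32D}]\le3C_0D/n^3\le3C_0/n$. Markov's inequality gives $\Pr[|T|\ge n^{-32D}]\le1/n$. Hence $F(x)$ and $H$ have the same sign, except with probability $O(1/n)$.

For almost every $(U,V)$, the polynomial $H$ is nonzero and has degree at most $t$ in $\zeta$. Also $\operatorname{sign}\det x=\operatorname{sign}(\det U\det V)\,\chi(\zeta)$. Apply Lemma A.4 with $a=\frac4n\ln(2/\varepsilon)$, which is at most $1$ for large $n$. The correlation between $\operatorname{sign}H$ and $\operatorname{sign}\det x$ is at most $\varepsilon/2+\varepsilon/2=\varepsilon$. So, for large $n$,
$$\Pr_x[F(x)\det x>0]\le\tfrac12+\tfrac\varepsilon2+O(1/n)\le\tfrac12+\varepsilon .$$
The event of Lemma A.2 has probability at least $p^{j+2}$ and is independent of $x$. This proves part 2. ∎
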